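\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{statement}[theorem]{Statement}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\lk}{\mathbin{\text{--}}}

\title{On the Convergence of Fair and Non-Wasteful Best Responses\\ in Content Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Publishers who compete for several queries may revise their documents forever. Nachimovsky and Tennenholtz proposed to stop this by adding static documents that impose a common threshold on all queries. Their main theorem concerns $n$ publishers and $m>n$ queries, with $n\nmid m$, a scoring peak above $1/\ceil{m/n}$, and a threshold $t\ge 1/\ceil{m/n}$. It asserts that fair best-response dynamics converge in $O(\min\{m,n^2\})$ steps. We give a short potential-function proof of this bound, with one correction to the statement. Like the original argument, ours takes the score to be strictly increasing up to its peak. For $t>1/\ceil{m/n}$ the theorem holds as stated. For $t=1/\ceil{m/n}$ it is false as stated: we exhibit a fair best-response cycle with $15$ publishers. It becomes true under a tie-breaking rule that a fair publisher can always follow, namely to take the unclaimed queries before contesting others. Under this rule the bound also improves to $O(n)$.
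\end{abstract}

\section{Introduction}

A ranking algorithm defines a game among the publishers whose content it ranks. A basic question is whether these publishers settle down when they take turns improving their documents. The question has been studied for several ranking rules \citep{BRT19,MPRT23}, and recent work examines the existence of equilibria under diversified rankings \citep{RMTK26}. When each publisher divides one document among many queries, the game is a variant of the Colonel Blotto game. Pure equilibria then often fail to exist, and best responses may cycle even when they do exist \citep{NTRK24}.

\citet{NT25} addressed this by \emph{corpus enrichment}: static documents are added, and they act as a threshold that every winner must reach. The result they call their main theorem (Theorem~5.4; numbers refer to the arXiv version) says that, under a suitable uniform threshold, \emph{fair} publishers reach an equilibrium in $O(\min\{m,n^2\})$ steps. Their argument classifies the best responses, builds one by a greedy algorithm, analyzes the iterations of that algorithm, limits which deviations can trigger others, and solves two recurrences. We know of no other proof, and of no earlier correction.

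We set out to simplify this argument and found that the statement needs a repair at the smallest allowed threshold. Fairness may leave a publisher with several choices. One of them can be to abandon a query that nobody else claims and to take a rival's query instead. Such choices can keep the dynamics running forever. We therefore cannot prove the theorem word for word at this threshold. We prove it, with the same parameters and rate, for fair publishers who do not make such wasteful choices. The best-response algorithm of \citet{NT25} also begins by taking the unclaimed queries.

The proof has three steps. One pigeonhole count determines the best responses and bounds the harm they do. It follows that a publisher who has moved is always in one of three states. Giving these states the weights $0$, $1$ and $4$ yields a potential that falls at every move other than a publisher's first. No algorithm or recurrence is needed.

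The two types of best response and the bounds on harm in our first step are due to \citet[Lemmas~5.2 and~5.5]{NT25}, as is the idea of finding well-off rivals by averaging. We prove them afresh. Our treatment of larger thresholds is the argument of their Theorem~5.1. Potential functions for improvement paths go back to \citet{Ros73}, and fast convergence of best responses is known for structured congestion games \citep{ARV08,Fot10}. We use none of these results.

Our contributions, all for the parameters of Statement~\ref{st:original} and for scores that increase strictly up to the peak, are the following:
\begin{itemize}
\item We give a self-contained proof that fair best-response dynamics converge within $\min\{10m,4n^2\}$ steps. At the threshold $t=1/\ceil{m/n}$, and only there, we assume that no deviation is wasteful (Theorem~\ref{thm:main}).
\item Under the same assumptions, a further count gives the optimal order $O(n)$ (Corollary~\ref{cor:linear}).
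\item We show that the added assumption cannot simply be dropped: with wasteful deviations, fair dynamics can cycle at that threshold (Theorem~\ref{thm:cycle}).
\end{itemize}

\section{Model}
\label{sec:model}

\subsection{Ranking Game with a Uniform Threshold}

We work in the game $G=\langle n,m,p,t\rangle$ of \citet{NT25}. There are $n$ players and $m>n$ queries $q_1,\dots,q_m$. Player $i$ chooses a document $d_i\in[0,1]^m$ whose weights sum to at most $1$. Its score for $q_j$ is $f(d_i^j)$, where $f$ increases on $[0,p]$ and does not increase on $[p,1]$. We take the increase to be strict. The original definition says ``non-decreasing'', but the original proof uses strictness when it lets weight $t+\epsilon$ beat weight $t$.

The static documents are represented by the threshold $t\in(0,1]$. Player $i$ \emph{claims} $q_j$ if $d_i^j\ge t$ and $f(d_i^j)\ge f(t)$. The claimants with the highest score \emph{win} the query and split one unit of utility equally. Any other claimant is \emph{outbid}. We write $U_i(s)$ for the total utility of $i$ in the profile $s=(d_1,\dots,d_n)$.

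\subsection{Fair Improvement Paths}

A \emph{deviation} replaces one player's document by a best response that strictly raises her utility. An \emph{improvement path} is a sequence of deviations, from any initial profile and with the players moving in any order. A profile with no deviation is a pure equilibrium.

\begin{definition}[Fairness; \citealp{NT25}]
A deviation \emph{harms} a player if her utility is lower after it than before it. Its \emph{equity} is the smallest resulting utility of a harmed player, or $\infty$ if nobody is harmed. A deviation is \emph{fair} if no other best response of the deviator has larger equity.
\end{definition}

\section{Preliminaries}
\label{sec:prelim}

The following is the assertion under study.

\begin{statement}[{\citealp[Theorem~5.4]{NT25}}]
\label{st:original}
Suppose that $n\nmid m$, $p>\frac{1}{\floor{m/n}+1}$ and $t\ge\frac{1}{\ceil{m/n}}$. Then fair best-response dynamics always reach a pure equilibrium within $O(\min\{m,n^2\})$ steps.
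\end{statement}

\paragraph{Notations}
We assume these conditions on $n,m,p,t$ throughout, and put $k=\floor{m/n}\ge1$. Thus $nk<m<n(k+1)$, $p>\frac1{k+1}$ and $t\ge\frac1{k+1}$. A query is \emph{covered} if somebody claims it, \emph{private} to $i$ if $i$ is its only claimant, and \emph{free} for $i$ if nobody other than $i$ claims it. When every query is covered, a player's free queries are exactly her private ones.

\begin{definition}[Wasteful Deviation]
A deviation is \emph{wasteful} if the new document claims a query that is not free while leaving a free query unclaimed.
\end{definition}

Avoiding waste costs a player neither utility nor equity. It only breaks ties that fairness leaves open.

\begin{lemma}
\label{lem:available}
A player who has a deviation has one that is fair and not wasteful.
\end{lemma}

Complete proofs of all our results appear in the appendices.

\section{Best-Response Dynamics}
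\label{sec:dynamics}

The substantial case is $t=\frac1{k+1}$. A document can then claim $k+1$ queries, but only by putting weight exactly $t$ on each. Following \citet{NT25}, we distinguish two patterns for the deviator's new document:
\begin{itemize}
\item \textbf{type 1:} she claims exactly $k$ queries and wins each of them alone.
\item \textbf{type 2:} she claims $k+1$ queries, and each is either private or has exactly one other claimant, with whom she ties.
\end{itemize}
In both patterns she wins every query that she claims.

\begin{lemma}
\label{lem:step}
Let $t=\frac1{k+1}$, and let $x$ be the number of queries free for player $i$, capped at $k+1$.
\begin{enumerate}
\item[(a)] Her best-response utility is $\max\{k,\frac{k+1+x}{2}\}$. Every best response is either of type 1, with $x\le k-1$, or of type 2, with $x\ge k-1$.
\item[(b)] The equity of a fair deviation by $i$ exceeds $k-1$. It exceeds $k-\frac12$ if $x\ge k-1$, and it is $\infty$ if $x=k+1$.
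\end{enumerate}
\end{lemma}

The proof idea is that, without $i$, at least $k+1-x$ different players have utility above $k$. Player $i$ needs at most one query from each of them.

Call a player a \emph{veteran} once she has deviated. Initial documents are arbitrary, but veterans have very little variety.

\begin{lemma}
\label{lem:states}
Let $t=\frac1{k+1}$, and consider a path of fair, non-wasteful deviations.
\begin{enumerate}
\item[(a)] A veteran deviates only from a profile in which every query is covered.
\item[(b)] A query won by a veteran has at most two winners, and every veteran is in one of three states:
\begin{itemize}
\item \textbf{full:} she wins $k+1$ queries, each private or tied, and has utility at least $k$;
\item \textbf{plain:} she wins exactly $k$ queries, each alone, and has utility $k$;
\item \textbf{short:} she wins exactly $k-1$ private queries and one tied query, and has utility $k-\frac12$.
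\end{itemize}
\end{enumerate}
\end{lemma}

Convergence now follows from the potential
\[
\Phi=\#\{\text{plain veterans}\}+4\cdot\#\{\text{short veterans}\}.
\]
Each of the at most $n$ first deviations raises $\Phi$ by $O(\min\{k,n\})$, and every other deviation lowers it.

\begin{theorem}
\label{thm:main}
Let $G=\langle n,m,p,t\rangle$ with $n<m$, $n\nmid m$, $p>\frac1{\floor{m/n}+1}$, and $f$ strictly increasing on $[0,p]$.
\begin{enumerate}
\item[(i)] If $t>\frac1{\ceil{m/n}}$, every path of fair deviations has at most $n$ steps.
\item[(ii)] If $t=\frac1{\ceil{m/n}}$, every path of fair, non-wasteful deviations has at most $\min\{10m,4n^2\}$ steps.
\end{enumerate}
In either case, such a path that cannot be extended ends in a pure equilibrium.
\end{theorem}

Counting the cost of all first deviations together gives a better rate. This refinement is not needed for Theorem~\ref{thm:main}.

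\begin{corollary}
\label{cor:linear}
Under the assumptions of Theorem~\ref{thm:main}(ii), every path of fair, non-wasteful deviations has at most $62n$ steps.
\end{corollary}

The order $n$ is optimal, since from the all-zero profile every player must deviate.

\subsection{A Cycle of Fair Best Responses}

\begin{theorem}
\label{thm:cycle}
The game $\langle 15,46,1,\frac14\rangle$ with $f(w)=w$ has an infinite path of fair deviations. Hence Statement~\ref{st:original} is false as written.
\end{theorem}

Here $k=3$. In the initial profile $s^0$, fourteen players put weight $\frac14$ on four queries each. We write $i\lk j$ when two of them claim a common query, and call that query $[ij]$. There are twelve such queries:
\begin{equation}
\label{eq:start}
z\lk b,\qquad z\lk c_1\lk c_2\lk c_3,\qquad z\lk a_1\lk a_2\lk a_3\lk a_4,\qquad e_3\lk e_2\lk e_1\lk u\lk g .
\end{equation}
All other claims of these players are private, which accounts for $56-12=44$ queries. The fifteenth player, $y$, puts $\frac13$ on the two remaining queries and on $[ug]$, where she outbids $u$ and $g$. Unmentioned weights are zero. The players then move as follows.
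\begin{enumerate}
\item $z$ puts $\frac13$ on $[zb]$, $[zc_1]$ and $[a_3a_4]$, abandoning her only private query $q^*$.
\item $y$ puts $\frac14$ on her two private queries, on $q^*$, and on a private query of $u$.
\item $b$ puts $\frac14$ on her three private queries and on a private query of $a_1$.
\item $c_1$ puts $\frac14$ on her two private queries, on $[c_1c_2]$, and on a private query of $y$.
\end{enumerate}
All four moves are fair deviations, and only the first is wasteful. The final profile is $s^0$ with players and queries renamed.

The example also locates the gap in the original argument. The proof of Lemma~5.3 of \citet{NT25} asserts that a player's later deviations are all of type 2. But equity ignores a player whose loss is offset by a gain in the same step. In step 2, $u$ regains half of $[ug]$ and loses half of a private query. She is not harmed, yet she is left with only $k-2$ free queries, and her next deviation is of type 1. This recurs in every round.

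\section{Discussion}

In the range of Statement~\ref{st:original}, the convergence of fair, non-wasteful dynamics comes down to a pigeonhole count and a potential with three weights. Avoiding waste keeps all queries covered. A publisher who deviates by outbidding others therefore stays put until they have left the contested queries, and the offsetting gain that drives the cycle cannot occur.

At the critical threshold the proof uses fairness only through Lemma~\ref{lem:step}(b), so it applies to any non-wasteful best responses that meet those bounds. We have not optimized the constants. We have also not treated scores with flat parts below the peak, lower peaks, or non-uniform thresholds.

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:available}]
Utilities take finitely many values, so fair best responses exist. Choose one with the fewest claims on non-free queries. If it is wasteful, exchange the weights of a claimed non-free query and an unclaimed free query. No player's utility falls, so the result is again a fair best response. It has fewer non-free claims, a contradiction.
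\end{proof}

\section{Omitted Proofs from Section~\ref{sec:dynamics}}

\subsection{Convergence}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
A document with at most $k$ claims earns at most $k$, with equality only for type 1. A document with $k+1$ claims has weight $t$ on each and outbids nobody. It earns at most $x+\frac{k+1-x}2=\frac{k+1+x}2$, with equality only for type 2. It remains to attain the larger of the two bounds with the stated equity.

Remove the document of $i$; this harms no other player. If $x=k+1$, she can now claim $k+1$ free queries, with equity $\infty$. Otherwise the other $n-1$ players share the utility
\[
m-x\ \ge\ (n-1)k+(k+1-x).
\]
Each has at most $k+1$, so at least $k+1-x$ of them have more than $k$. Such a player has $k+1$ claims of weight $t$. One of these is private, since otherwise she would have at most $\frac{k+1}2\le k$. Select one private query from each of $k+1-x$ such players.

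If $x\ge k-1$, let $i$ put weight $t$ on the free and the selected queries. She earns $\frac{k+1+x}2$, and each affected player keeps more than $k-\frac12$. If $x\le k-2$, let $i$ put weight $\min\{p,\frac1k\}$, which beats $t$, on the free queries and on $k-x$ selected ones. She earns $k$, and each affected player keeps more than $k-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:states}]
(a) A deviator with $x=k+1$ earns the maximum $k+1$ and harms nobody. Hence no veteran moves up to and including the first deviation with $x\le k$. Any deviation with $x\le k$ claims more than $x$ queries. Not being wasteful, it claims all free queries, and so leaves every query covered. The next deviator again has $x\le k$, because a player with $k+1$ private queries cannot improve. Thus every query stays covered.

(b) Suppose first that the last deviation of veteran $j$ was of type 1. The first later deviator to claim one of her $k$ queries would reduce her utility to at most $k-1$ (type 1) or at most $k-\frac12$ (type 2). Lemma~\ref{lem:step} excludes both, so $j$ stays plain. To deviate again she needs $x\ge k$, which by (a) means that all her claims have become private. In particular:
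\begin{center}
$(*)$\quad a player outbid by a type 1 deviation stays outbid on that query until she herself deviates.
\end{center}

Suppose now that the last deviation of $j$ was of type 2. Later deviations create only two-way ties, so by $(*)$ each of her claims is private, tied with one other claimant, or outbid. Her utility is therefore a multiple of $\frac12$. It started at $k$ or more, and every harm leaves it above $k-1$, so it is at least $k-\frac12$. If she is outbid somewhere, she must then win exactly $k$ queries, at most one of them tied, so she is plain or short. If she is outbid nowhere, then by $(*)$ only type 2 deviations have harmed her since she moved. Her utility then exceeds $k-\frac12$, so she is full.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) A document claims at most $c=\floor{1/t}\le k$ queries, so at least $m-(n-1)c\ge c$ queries are free for each player. A fair deviation therefore earns the maximum $c$ and harms nobody. No player deviates twice.

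(ii) Give full, plain and short veterans the weights $0$, $1$ and $4$, and let $\Phi$ be their sum. The weight of a veteran other than the deviator can rise only if she is newly outbid. Indeed, the only other way is for a type 2 deviation to turn her from plain to short, which Lemma~\ref{lem:step} excludes. A type 2 deviation outbids nobody. A non-wasteful type 1 deviation claims $k-x$ non-free queries, so by Lemma~\ref{lem:states}(b) it newly outbids at most $\min\{2(k-x),n-1\}$ veterans.

A deviator becomes plain (type 1) or full (type 2). Hence a player's first deviation raises $\Phi$ by at most $1+4\min\{2k,n-1\}$.

Now let a veteran deviate. By Lemma~\ref{lem:states}(a), $x$ is the number of her private queries. She is not full, since a full veteran already has the best-response utility $\frac{k+1+x}2\ge k$. If her deviation is of type 2, her weight drops to $0$ and no weight rises. If it is of type 1, it raises her utility to $k$, so she was short and $x=k-1$. Her weight drops by $3$, and she newly outbids at most two veterans. Neither of them becomes short, because the equity exceeds $k-\frac12$, so each gains at most $1$. In both cases $\Phi$ falls by at least $1$.

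Since $\Phi$ starts at $0$ and is never negative, the number of steps is at most
\[
n+n\bigl(1+4\min\{2k,n-1\}\bigr)\ \le\ \min\{10m,\,4n^2\}.
\]
The last assertion of the theorem follows from Lemma~\ref{lem:available}.
\end{proof}

\subsection{The Linear Bound}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
If no deviation has $x\le k$, there are at most $n$ steps. Otherwise let $\bar s$ be the profile after the first such deviation. That deviation outbids fewer than $n$ veterans, and the earlier ones outbid nobody. From $\bar s$ on, every query is covered.

Let $j$ make her first deviation from a profile $s$ at or after $\bar s$. Suppose that in $s$ she has $x_j$ private queries and wins $o_j$ non-private queries alone. Then $2U_j(s)\le k+1+x_j+o_j$. Lemma~\ref{lem:step}(b) gives $U_j(s)\ge\min\{U_j(\bar s),k-1\}\ge U_j(\bar s)-2$. Hence
\begin{equation}
\label{eq:linear}
k-x_j\ \le\ 2\bigl(k+1-U_j(\bar s)\bigr)+3+o_j .
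\end{equation}
The non-negative numbers $k+1-U_j(\bar s)$, taken over all players, sum to $n(k+1)-m<n$.

A player whom $j$ outbids in $s$ has never deviated, since deviators win all their claims and $j$ has not changed her document. So the claims counted by $o_j$ were already non-private in $\bar s$. In $\bar s$, fewer than $m+n$ claims cover $m$ queries, so fewer than $2n$ claims are non-private.

Summing \eqref{eq:linear} over these players $j$ gives $\sum_j(k-x_j)\le 2n+3n+2n=7n$. First deviations therefore newly outbid at most $n+14n$ veterans, counted with repetition, and raise $\Phi$ by at most $n+60n$ in total. There are at most $62n$ steps.
\end{proof}

\subsection{The Cycle}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
The game satisfies the hypotheses of Statement~\ref{st:original}, since $46=15\cdot3+1$. Let $s^l$ be the profile after step $l$. Throughout, $a_2,c_2,e_1,e_2$ have utility $3$, and $c_3,e_3$ have utility $3.5$. The other utilities are as follows, with the deviator in bold.
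\[
\begin{array}{c|ccccccccc}
 & z & y & u & g & b & a_1 & a_3 & a_4 & c_1\\ \hline
s^0 & 2.5 & 3 & 2.5 & 3 & 3.5 & 3 & 3 & 3.5 & 3\\
s^1 & \mathbf{3} & 3 & 2.5 & 3 & 3 & 3.5 & 2.5 & 3 & 2.5\\
s^2 & 3 & \mathbf{3.5} & 2.5 & 3.5 & 3 & 3.5 & 2.5 & 3 & 2.5\\
s^3 & 3 & 3.5 & 2.5 & 3.5 & \mathbf{3.5} & 3 & 2.5 & 3 & 2.5\\
s^4 & 3 & 3 & 2.5 & 3.5 & 3.5 & 3 & 2.5 & 3 & \mathbf{3}
\end{array}
\]
The four deviators have $x=1,3,3,2$. By Lemma~\ref{lem:step}(a) their best-response utilities are $3$, $3.5$, $3.5$ and $3$. So every step is a strictly improving best response. We check that each is fair.

\emph{Step 1} has equity $2.5$. Every best response of $z$ is of type 1 and takes at least two non-free queries from their winners. With the document of $z$ removed, $b$ has utility $4$. The players $a_1,a_4,c_1,c_3,e_3$ have $3.5$, and no two of them share a query. Everyone else has at most $3$, and $u$ has $2.5$. If $z$ takes two queries of $b$, then $b$ ends with at most $2$. Otherwise $z$ takes a non-free query that $b$ does not claim. That query is either won alone by a player with at most $3.5$, or shared by two players, one of whom has at most $3$. In every case some player loses a win and ends with at most $2.5$, or at most $2$ if she is $u$. This player is harmed, since everyone except $z$ and $u$ has at least $3$ in $s^0$. So no best response has equity above $2.5$.

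\emph{Step 2} harms nobody, so its equity is $\infty$.

\emph{Steps 3 and 4} have equity $3$. Every query is covered in $s^2$ and $s^3$, so any gain for the deviator harms somebody. No utility in these profiles exceeds $3.5$. After any best response each query has at most two winners, so all utilities are multiples of $\frac12$. A harmed player thus ends with at most $3$, and both steps are fair.

Finally, in $s^4$ the fourteen players other than $z$ put $\frac14$ on four queries each. Their common queries are
\[
u\lk g,\qquad u\lk e_1\lk e_2\lk e_3,\qquad u\lk y\lk c_1\lk c_2\lk c_3,\qquad b\lk a_1\lk a_2\lk a_3\lk a_4 ,
\]
and $z$ puts $\frac13$ on two private queries and on $[a_3a_4]$. Comparison with \eqref{eq:start} shows that $s^4$ is $s^0$ with players and queries renamed. The game is invariant under renaming, so the four steps can be repeated forever.
\end{proof}

\end{document}
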